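# Unknown Transients and the Limits of Self-optimizing Control of Markov Chains

Claude

*Autonomous unpublished manuscript*

The transition law and the rewards of a finite irreducible controlled Markov chain depend smoothly on a real identifiable parameter. The parameter drifts in an unknown way to an interior limit with positive Fisher information. For monotone drifts, and for drifts whose variation on $[N,2N)$ is $o(N^\gamma)$, $0\le\gamma<1/2$, we characterize the chains in which some control keeps the loss against an informed controller $o(\sqrt N)$ in probability. A single control succeeds in all these cases whenever any control does. If the optimal stationary control at the limit is unique, the same conditions decide whether the best asymptotic distribution of the reward can be reached. It is then reached for every monotone drift, however slow.

## 0. Summary

Mandl and Hübner [10], continuing [9], studied controlled chains whose parameter $\beta_n$ tends to a limit $\alpha_0$. They found the best normal limit law of the reward. Under differentiability hypotheses on the solution of the control problem, they reached it with maximum likelihood estimates in three cases (their Propositions 8, 10, 11):

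- $\beta_n-\alpha_0$ is a multiple of a *known* sequence decaying regularly like $n^{-g}$, $0<g<1/2$;
- $\beta_n-\alpha_0=O(n^{-1/2})$;
- $\beta_n-\alpha_0$ is unknown and decays regularly like $n^{-g}$, $1/4<g<1/2$.

We replace these sufficient conditions by necessary and sufficient ones. Let $\Theta(\alpha)$ be the optimal average reward, and call a control *efficient* if its loss is $o(\sqrt N)$ in probability. Under the assumptions of Section 1, our main result, Proposition 2, gives the following answers.

| Class of transients | Some control is efficient on the whole class if and only if |
|---|---|
| monotone | $\Theta$ is differentiable at $\alpha_0$ |
| bounded variation | $\Theta'$ exists and is Hölder of order $1/2$ near $\alpha_0$ |
| variation $o(N^\gamma)$, $0\le\gamma<1/2$ | near $\alpha_0$, a parameter error $\varepsilon$ costs $O(\varepsilon^{3/(2-2\gamma)})$ per step |
| variation $o(N^{1/2})$, unique optimum at $\alpha_0$ | that optimum remains optimal near $\alpha_0$ |

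For $1/4<\gamma<1/2$ the data must be somewhat smoother; three continuous derivatives in the parameter suffice. One control, which is told neither the transient nor its class, gives all the positive statements. It covers all three kinds of transients treated in [10], without knowledge of their shape. It uses a different estimate from that of [10]. We assume two derivatives of the transition probabilities and of the rewards in the parameter, and no smoothness of the optimal control.

Later work on drifting parameters has concentrated on worst-case rates. For general Markov decision processes with total variation $V$, the drift costs $V^{1/3}N^{2/3}$ up to logarithms [13] (see also [4]). This is too much to preserve a limit law. For forecasting under squared loss, Baby and Wang [1] obtained $V^{2/3}N^{1/3}$ up to logarithms, which already suggests the exponent $\gamma=1/4$ for quadratic costs. Forecasts serving many decision problems at once are compared with constant decisions in [7], [5]. These results do not decide, for a given chain, whether a loss $o(\sqrt N)$ is possible.

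Several of our tools are borrowed. The martingale comes from [9], [10]. The estimate combines a variant of Page's cumulative sums [11] with Lepskii's comparison of scales [8]. The decomposition of the loss into threshold losses follows Schervish [12], Lemma 6 adapts Campanato's argument [3], and random blocks in lower bounds are used as in [2].

## 1. Fundamentals

The state space $I$ is finite, the set $\mathcal Z$ of control values is a compact subset of a Euclidean space, and the parameter ranges in $A=[0,1]$. The transition probabilities $p(i,k;z,\alpha)$, the rewards $c(i,k;z,\alpha)$, and their first two derivatives in $\alpha$ are continuous on $\mathcal Z\times A$. Derivatives in $\alpha$ are denoted by primes.

A *control* $Z$ chooses $Z_n$ as a function of $X_0,\dots,X_n$ and, possibly, of an independent random element. These variables generate $\mathcal F_n$. For a nonrandom sequence $\beta=\{\beta_n\}$ in $A$ and a fixed initial distribution,

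$$P(X_{n+1}=k\mid\mathcal F_n)=p(X_n,k;Z_n,\beta_n),\qquad C_N=\sum_{n<N}c(X_n,X_{n+1};Z_n,\beta_n).$$

A *stationary control* is a map $\mathbf z:I\to\mathcal Z$. The letter $K$ denotes positive constants which may change from line to line, and $\chi$ denotes an indicator.

**Assumption 1.** All matrices $\|p(i,k;\mathbf z(i),\alpha)\|$ are irreducible.

**Assumption 2.** The set of pairs $(i,k)$ with $p(i,k;z,\alpha)>0$ does not depend on $(z,\alpha)$. For each $\mathbf z$, distinct values of $\alpha$ give distinct matrices.

Let $\pi_i(\mathbf z,\alpha)$ be the stationary distribution and $\Theta(\mathbf z,\alpha)$ the stationary reward per step. They are smooth functions of the transition probabilities and rewards. Hence $\Theta(\mathbf z,\alpha)$ has two derivatives in $\alpha$, continuous in $(\mathbf z,\alpha)$. Put

$$\Theta(\alpha)=\max_{\mathbf z}\Theta(\mathbf z,\alpha),\qquad \ell(\mathbf z,\alpha)=\Theta(\alpha)-\Theta(\mathbf z,\alpha),$$

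and call $\mathbf z$ *optimal at* $\alpha$ if $\ell(\mathbf z,\alpha)=0$.

By Bellman's equation ([10], Proposition 1) there are unique numbers $w_i(\alpha)$, vanishing at a fixed state $i_*$, such that

$$\varphi(i,z,\alpha)=\Theta(\alpha)+w_i(\alpha)-\sum_kp(i,k;z,\alpha)\big(c(i,k;z,\alpha)+w_k(\alpha)\big)\tag{1}$$

satisfies $\min_z\varphi(i,z,\alpha)=0$ for every $i$. Averaging (1) gives

$$\ell(\mathbf z,\alpha)=\sum_i\pi_i(\mathbf z,\alpha)\,\varphi(i,\mathbf z(i),\alpha),\tag{2}$$

where $\pi_i\ge1/K$ by compactness. Thus the controls optimal at $\alpha$ form the product of the sets $O_i(\alpha)=\{z:\varphi(i,z,\alpha)=0\}$.

**Lemma 1.** (i) There are $\lambda>0$ and $h_*$ with the following property, for every control and every $\beta$. Given the past, with probability at least $9/10$ each state is visited at least $\lambda h$ times during a time interval of length $h\ge h_*$.

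(ii) The functions $\Theta(\alpha)$ and $w_i(\alpha)$ are Lipschitz.

*Proof.* The positive transition probabilities are at least some $p_*>0$. So any given state is entered within $|I|$ steps with conditional probability at least $p_*^{|I|}$. Comparison with a binomial variable gives (i).

Mean entrance times are uniformly bounded for the same reason, and hence so is $w$. The function $\Theta$ is a maximum of uniformly Lipschitz functions. Let $\mathbf z$ be optimal at $\alpha$ and put $v=w(\alpha)-w(b)$. From $\varphi(i,\mathbf z(i),\alpha)=0\le\varphi(i,\mathbf z(i),b)$ we get

$$v_i\le\sum_kp(i,k;\mathbf z(i),\alpha)v_k+K|\alpha-b|.$$

Iterating until the entrance into $i_*$ gives $v_i\le K|\alpha-b|$. Now exchange $\alpha$ and $b$. □

We select a control $\mathbf z_\alpha$ optimal at $\alpha$ by the following *selection rule*. If some stationary control is optimal throughout an interval $[\alpha-d,\alpha+d]\subset A$ with $d>0$, take one with the largest $d$. Otherwise take an optimal control with the largest $\Theta''(\mathbf z,\alpha)$. Both maxima exist by compactness. In the first case, too, $\mathbf z_\alpha$ maximizes $\Theta''(\mathbf z,\alpha)$ among the optimal controls.

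**Assumption 3.** We have $0<\alpha_0<1$. For each $\mathbf z$ optimal at $\alpha_0$ the Fisher information is positive, that is, $p'(i,k;\mathbf z(i),\alpha_0)\ne0$ for some $i,k$.

By the product structure there is a state $i_0$ such that $p'(i_0,\cdot\,;z,\alpha_0)\ne0$ on the whole compact set $O_{i_0}(\alpha_0)$. The distance of $\mathbf z_a(i_0)$ from this set tends to zero as $a\to\alpha_0$. Taylor's formula therefore provides an interval $U=[\alpha_0-r,\alpha_0+r]\subset(0,1)$ such that

$$\sum_k\big|p(i_0,k;\mathbf z_a(i_0),\alpha)-p(i_0,k;\mathbf z_a(i_0),b)\big|\ge|\alpha-b|/K,\qquad a,\alpha,b\in U.\tag{3}$$

Assumptions 1–3 hold throughout the paper. The cost of a parameter error is described by the following condition, which may or may not hold:

$$\ell(\mathbf z_\alpha,b)\le K|\alpha-b|^s\quad\text{for all }\alpha,b\text{ in some neighbourhood of }\alpha_0.\tag{$H_s$}$$

**Lemma 2.** (i) There is a finite measure $\nu$ on $U$, with $\nu(\{\alpha_0\})=\Theta'_+(\alpha_0)-\Theta'_-(\alpha_0)$, such that

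$$\ell(\mathbf z_\alpha,b)\le\int_U|b-a|\,\chi\{|b-a|\le|b-\alpha|\}\,\nu(da),\qquad\alpha,b\in U.\tag{4}$$

(ii) If $\mathbf z_\alpha$ is continuous at $\alpha_0$, then $\Theta$ is differentiable there. This is the case when the optimal control at $\alpha_0$ is unique.

(iii) For $1<s\le2$, $(H_s)$ holds if and only if $\Theta'$ exists and is Hölder of order $s-1$ near $\alpha_0$.

*Proof.* Fix $K_0\ge\sup|\Theta''(\mathbf z,\alpha)|$. The functions $\Theta(\mathbf z,\alpha)+K_0\alpha^2/2$ are convex, and so is their maximum $F$. Put $g(\alpha)=\Theta'(\mathbf z_\alpha,\alpha)$. Then $f(\alpha)=g(\alpha)+K_0\alpha$ is a subgradient of $F$ at $\alpha$, and

$$\ell(\mathbf z_\alpha,b)\le F(b)-F(\alpha)-f(\alpha)(b-\alpha).$$

Let $\nu$ be the second derivative of $F$ on $U$, as a measure. The right side is at most the integral of $|b-a|\,\nu(da)$ over the closed interval between $\alpha$ and $b$. This proves (i).

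The one-sided limits of $f$ at $\alpha_0$ are the one-sided derivatives of $F$. They coincide if $\mathbf z_\alpha$ is continuous there. Uniqueness implies this continuity by compactness, so (ii) follows.

If $(H_s)$ holds with $s\le2$, then $|\Theta(b)-\Theta(\alpha)-g(\alpha)(b-\alpha)|\le K|b-\alpha|^s$. Hence $g=\Theta'$, and exchanging $\alpha,b$ and adding gives the Hölder bound. Conversely, under that bound $\ell(\mathbf z_\alpha,\cdot)$ has a uniformly Hölder derivative. The function and its derivative vanish at the minimum point $\alpha$, which gives $(H_s)$. □

## 2. General results on the reward

A *transient* is a sequence $\beta$ such that

$$\beta_n\to\alpha_0,\qquad V_N:=\sum_{N\le n<2N}|\beta_{n+1}-\beta_n|=o(\sqrt N).\tag{5}$$

These conditions are equivalent to (10) and (16) of [10]. The *loss* up to time $N$ is

$$\Lambda_N=\sum_{n<N}\varphi(X_n,Z_n,\beta_n)\ge0.$$

It vanishes for the informed control $Z_n=\mathbf z_{\beta_n}(X_n)$. We call $Z$ *efficient for* $\beta$ if $\Lambda_N/\sqrt N\to0$ in probability.

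Let $M_N$ be the sum over $n<N$ of the variables $c(X_n,X_{n+1};Z_n,\beta_n)+w_{X_{n+1}}(\beta_n)$, each centred at its conditional mean. This martingale has bounded differences. Their conditional variances are $c_2(X_n,Z_n,\beta_n)$ for a continuous function $c_2$. By (1), Lemma 1 and (5),

$$\begin{aligned}C_N-\sum_{n<N}\Theta(\beta_n)&=M_N-\Lambda_N+\sum_{n<N}\big(w_{X_n}(\beta_n)-w_{X_{n+1}}(\beta_n)\big)\\&=M_N-\Lambda_N+o(\sqrt N),\end{aligned}\tag{6}$$

uniformly in the trajectory. Let $\xi_N$ be the left side divided by $\sqrt N$. Let $\xi$ have the law $N(0,\zeta)$, where

$$\zeta=\sum_i\pi_i(\mathbf z_{\alpha_0},\alpha_0)\,c_2(i,\mathbf z_{\alpha_0}(i),\alpha_0).$$

Part (i) below is essentially contained in [10]. Part (ii) shows that under uniqueness the bound of [10], Proposition 6, holds for all controls and is attained exactly by the efficient ones.

**Proposition 1.** Let $\beta$ be a transient.

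(i) If $Z$ is efficient and

$$N^{-1}\sum_{n<N}|Z_n-\mathbf z_{\alpha_0}(X_n)|\to0\quad\text{in probability},\tag{7}$$

then $\xi_N\to\xi$ in distribution.

(ii) Let the optimal control at $\alpha_0$ be unique. Then every control satisfies $\liminf P(\xi_N<x)\ge P(\xi<x)$ for all $x$. Moreover, $\xi_N\to\xi$ in distribution if and only if the control is efficient.

*Proof.* By the Poisson equation there are numbers $u_i$ such that the continuous function

$$\psi(i,z,\alpha)=c_2(i,z,\alpha)-\zeta+\sum_kp(i,k;z,\alpha)u_k-u_i$$

vanishes at all points $(i,\mathbf z_{\alpha_0}(i),\alpha_0)$. Along the trajectory, the sums of $c_2-\zeta$ and of $\psi$ differ by a bounded term and a martingale with bounded differences. So (7) implies that the average of the conditional variances tends to $\zeta$ in probability.

For martingale arrays with uniformly bounded differences, this convergence implies $M_N/\sqrt N\to\xi$ in distribution ([6], Corollary 3.1 and the remarks following it). In particular, the control may depend on $N$. Now (6) gives (i).

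Under uniqueness, $\varphi(i,z,\alpha)$ is bounded away from zero when $|z-\mathbf z_{\alpha_0}(i)|\ge\varepsilon$ and $\alpha$ is close enough to $\alpha_0$. Hence $\Lambda_N/N\to0$ in probability implies (7), and efficient controls attain the limit law.

Given any $Z$ and $N$, form a second trajectory which agrees with the first until the loss exceeds $N^{3/4}$ and uses the informed control afterwards. Its loss is at most $N^{3/4}+K$, so its martingale satisfies $\tilde M_N/\sqrt N\to\xi$ in distribution. Either $M_N=\tilde M_N$ or $\Lambda_N>N^{3/4}$, and both martingales are of order $\sqrt N$ in probability. Thus, with probability tending to one,

$$\xi_N\le\tilde M_N/\sqrt N-\min(1,\Lambda_N/\sqrt N)+o(1).\tag{8}$$

This gives the inequality in (ii). If $\xi_N\to\xi$ in distribution, then $E\arctan(\tilde M_N/\sqrt N)-E\arctan\xi_N\to0$. Since $\tilde M_N/\sqrt N$ is tight, (8) then forces $\Lambda_N/\sqrt N\to0$ in probability. □

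## 3. Control without information on the transient

Fix a positive integer $\kappa$. The estimate is built from *levels* $j=0,1,\dots$. Level $j$ has accuracy $\eta_j=2^{-j}$ and divides time into *blocks* $[th_j,(t+1)h_j)$, $t=0,1,\dots$, of length $h_j=\kappa4^j$. Let $y_t$ be the smallest maximizer over $A$ of

$$L(\alpha)=\sum_{n\text{ in block }t}\ln p(X_n,X_{n+1};Z_n,\alpha).$$

The blocks of a level are grouped into *cycles*, the first beginning with block $0$. A cycle beginning with block $\sigma$ has the *reference value* $y_\sigma$. It keeps a counter, with $\rho_\sigma=0$ and, for $t>\sigma$,

$$\rho_t=\begin{cases}\rho_{t-1}+1&\text{if }|y_t-y_\sigma|>2\eta_j,\\ \max(\rho_{t-1}-1,0)&\text{otherwise.}\end{cases}$$

The cycle ends with the first block $t>\sigma$ for which

$$\sum_{u=\sigma+1}^t2^{\rho_u}>2(t-\sigma),\tag{9}$$

and the next cycle begins with block $t+1$. The sum in (9) makes the rule react both to one long excursion of the parameter and to many short ones.

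Let $a_j(n)$ be the latest reference value of level $j$ known at time $n$, or $0$ if there is none. Put $\hat\alpha_n=a_j(n)$ for the least $j$ with $|a_{j+1}(n)-a_j(n)|>6\eta_j$. If there is no such $j$, put $\hat\alpha_n=\lim_ja_j(n)=0$. The control $Z^*$ is

$$Z_n^*=\mathbf z_{\hat\alpha_n}(X_n).$$

It is not randomized and does not depend on a horizon.

Let $\mathcal M$ be the class of transients of the form $\beta_n=\mu_n+O(n^{-1/2})$, with $\mu_n$ monotone for large $n$. Let $\mathcal V_\gamma$ be the class of transients with $V_N=o(N^\gamma)$. A class is *manageable* if some control is efficient for all its members. That control may be randomized and may depend on the class and on $\alpha_0$.

**Proposition 2.** Let Assumptions 1–3 hold.

(a) The class $\mathcal M$ is manageable if and only if $\Theta$ is differentiable at $\alpha_0$. The same is true of the class of monotone transients.

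(b) Let $0\le\gamma<1/2$ and $s=3/(2-2\gamma)$. If $s>2$, suppose that $p''$ and $c''$ are Hölder of order $s-2$ in $\alpha$, uniformly in $z$. Then $\mathcal V_\gamma$ is manageable if and only if $(H_s)$ holds. The class of transients of bounded variation is manageable if and only if $(H_{3/2})$ holds.

(c) Let the optimal control at $\alpha_0$ be unique. The class $\mathcal V_{1/2}$ of all transients is manageable if and only if this control is optimal throughout a neighbourhood of $\alpha_0$.

There is a constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$, the control $Z^*$ is efficient on each class in (a)–(c) that is manageable. Even if $\Theta$ is not differentiable at $\alpha_0$, $Z^*$ is efficient for each $\beta\in\mathcal M$ for which $\sqrt n\,|\beta_n-\alpha_0|$ tends to $0$ or to $\infty$.

The proof occupies Sections 4–6.

**Remark 1.** The constant $\kappa_0$ depends on $\alpha_0$ only through $r$ and the constant in (3), which can be chosen locally uniformly. So one $\kappa$ serves all limits in any compact set on which Assumption 3 holds, and the controller need not know $\alpha_0$.

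**Remark 2.** The selection rule is used only in (b) for $\gamma>1/4$ and in (c). Elsewhere any optimal $\mathbf z_\alpha$ will do. If $\mathbf z_\alpha$ is continuous at $\alpha_0$, as in [10], then (3) requires positive information only under $\mathbf z_{\alpha_0}$.

We shall see in Section 5 that $\hat\alpha_n\to\alpha_0$ almost surely under $Z^*$. With Lemma 2 and Proposition 1 this gives the following.

**Corollary 1.** Let $\kappa\ge\kappa_0$ and let $\mathbf z_\alpha$ be continuous at $\alpha_0$. Then under $Z^*$,

$$\frac{C_N-\sum_{n<N}\Theta(\beta_n)}{\sqrt N}\longrightarrow N(0,\zeta)\quad\text{in distribution}$$

for every $\beta\in\mathcal M$, and also for every $\beta\in\mathcal V_{1/4}$ if $(H_2)$ holds. If the optimal control at $\alpha_0$ is unique, efficiency may be replaced by this convergence throughout Proposition 2.

All transients in Propositions 8, 10 and 11 of [10] belong to $\mathcal M$, since conditions (34), (35) there imply eventual monotonicity. Their Proposition 11 uses $(H_2)$ for transients with $V_N=o(N^{-1/4})$, whereas $(H_2)$ here allows $V_N=o(N^{1/4})$.

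**Example.** Let $I=\{0,1\}$, $\mathcal Z=[0,1]$, $\alpha_0=1/2$, $p(i,1;z,\alpha)=(1+2\alpha)/4$, and

$$c(i,k;z,\alpha)=k+F(z)+F'(z)(\alpha-z),\qquad F(z)=|z-\tfrac12|^u,\quad1<u\le2.$$

The unique optimal value is $z=\alpha$, we have $\zeta=1/4$, and $(H_s)$ holds exactly for $s\le u$. The best law is therefore attainable for all monotone transients. It is attainable for all transients of bounded variation if and only if $u\ge3/2$, and on $\mathcal V_\gamma$, $\gamma\geq0$, if and only if $\gamma\le1-3/(2u)$. With the reward $k-(z-\alpha)^4$ instead, it is attainable on every $\mathcal V_\gamma$ with $\gamma<1/2$, but not on $\mathcal V_{1/2}$.

## 4. Accuracy of the estimates

The estimates of Section 3 can be computed under any control. Call a control *local* on a set of times if at these times $Z_n=\mathbf z_a(X_n)$ for some, possibly random, $a=a_n\in U$. Define $j_0$ by $r/64<\eta_{j_0}\le r/32$.

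**Lemma 3.** There are $\delta\in(0,1)$ and $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$. Let $|b-\alpha_0|\le r/2$, and let $|\beta_n-b|\le\delta\eta_j$ on block $t$ of level $j$. Suppose that $j\le j_0$ or that the control is local on this block. Then

$$P(|y_t-b|>\eta_j\mid\mathcal F_{th_j})\le1/5.$$

*Proof.* Write $h=h_j$, $\eta=\eta_j$, and condition on $\mathcal F_{th}$. Sums over $n$ run through the block. Put

$$\bar L(\alpha)=\sum_n\sum_kp(X_n,k;Z_n,b)\ln p(X_n,k;Z_n,\alpha),$$

omitting impossible transitions. Then $L'-\bar L'=G+O(h\delta\eta)$, where $G(\alpha)$ and $G'(\alpha)$ are sums of $h$ bounded martingale differences. Hence

$$E\sup_A|G|\le E|G(0)|+\int_0^1E|G'(\alpha)|\,d\alpha\le K\sqrt h=Kh\eta\kappa^{-1/2}.$$

Since $L(y_t)\ge L(b)$, Markov's inequality shows that with probability at least $9/10$,

$$\bar L(b)-\bar L(y_t)\le Kh\eta(\kappa^{-1/2}+\delta)\,|y_t-b|.\tag{10}$$

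Take $\kappa_0\ge h_*$. With probability at least $9/10$ each state is visited at least $\lambda h$ times. We claim that then

$$\bar L(b)-\bar L(\alpha)\ge h(\alpha-b)^2/K\qquad\text{whenever }|\alpha-b|>\eta.\tag{11}$$

The left side is the sum of the Kullback–Leibler divergences $D(X_n,Z_n;b,\alpha)$ between the transition laws at $b$ and at $\alpha$. If $|\alpha-b|\ge r/64$, then by Assumption 2 and compactness

$$\sum_i\min_zD(i,z;b,\alpha)=\min_{\mathbf z}\sum_iD(i,\mathbf z(i);b,\alpha)\ge1/K,$$

which gives (11). Otherwise $j>j_0$ and $\alpha\in U$. The control is then local, and (11) follows from (3) and Pinsker's inequality at the visits to $i_0$.

The constants in (10) and (11) do not depend on $\kappa$ or $\delta$. For $\kappa_0$ large and $\delta$ small, the two inequalities exclude $|y_t-b|>\eta$. □

From now on $\kappa\ge\kappa_0$ is fixed. Say that level $j$ *errs* at time $n$ if $|a_j(n)-\beta_n|>4\eta_j$. If none of the levels $0,\dots,j$ errs at $n$, the search defining $\hat\alpha_n$ does not stop before $j$. In that case

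$$|\hat\alpha_n-\beta_n|\le4\eta_j+\sum_{i\ge j}6\eta_i=16\eta_j.\tag{12}$$

**Lemma 4.** Fix a level and write $h=h_j$. Let $S\subset[0,2N)$ be a union of at most $m$ disjoint intervals. Suppose that to each interval there belongs a number $b$ for which the hypotheses of Lemma 3 hold on all blocks contained in that interval. Then the expected number of times in $S$ at which level $j$ errs is at most

$$Kmh\log\Big(2+\frac N{mh}\Big).$$

*Proof.* Write $\eta=\eta_j$. Blocks only partly contained in an interval contribute at most $2mh$, and we discard them. The cycles divide the remaining blocks of each interval into *segments*.

*The number of segments.* Let a cycle begin with a block $\sigma$ contained in one of the intervals. With conditional probability at least $4/5$ we have $|y_\sigma-b|\le\eta$. In that event each further block of the interval raises the counter with conditional probability at most $1/5$.

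On an enlarged probability space, the counter is then dominated within the interval by a stationary reflected random walk $\bar\rho$ with upward probability $1/5$. Its stationary law is $\frac34\cdot4^{-x}$, $x=0,1,\dots$, so that $E(2^{\bar\rho}-1)=1/2$.

The maximal ergodic inequality states that a nonnegative stationary sequence $f_u$ satisfies $P(\sup_tt^{-1}\sum_{u=1}^tf_u>1)\le Ef_1$. Hence (9) occurs within the interval with probability at most $1/2$.

Thus each cycle beginning in the interval is, with conditional probability at least $2/5$, the last to do so. The expected number of such cycles is at most $5/2$. The expected total number of segments is at most $4m$.

*The number of bad blocks.* Call a block *bad* if it is not the first of its cycle and the reference value satisfies $|y_\sigma-b|>3\eta$. This is known when the block starts. The level can err only in bad blocks and in first blocks of cycles.

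In a bad block the counter rises with conditional probability at least $4/5$, so its mean increment is at least $3/5$. The bad blocks of a segment, if there are any, are consecutive and extend to its end. Summing the increments gives

$$\tfrac35\,E(\text{number of bad blocks})\le E\sum_{\text{segments}}\rho_{\text{last block}}.\tag{13}$$

*The size of the counters.* If $t>\sigma$ belongs to the cycle beginning with $\sigma$, then (9) did not hold at $t-1$. Therefore $\sum_{u=\sigma}^{t-1}2^{\rho_u}\le2(t-\sigma)$. Since $\rho_t\le\rho_{t-1}+1$, we obtain $\sum_{u=\sigma}^t2^{\rho_u}\le6(t-\sigma+1)$, which is also true for $t=\sigma$. So the sum of $2^{\rho_t}$ over all blocks in $[0,2N)$ is at most $12N/h$.

Use $\rho\le\log_2x+2^\rho/x$ with $x=2+N/(mh)$. The right side of (13) is then at most $4m\log_2x+12m$. Adding the first blocks and multiplying by $h$ proves the lemma. □

**Lemma 5.** Let $\beta_n\to\alpha_0$. Under any control, almost surely $\hat\alpha_n\in U$ for all large $n$. If the control is local from a fixed time on, then $\hat\alpha_n\to\alpha_0$ almost surely.

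*Proof.* Take $j\le j_0$ in the first case and any $j$ in the second. Lemma 3 applies with $b=\alpha_0$ to all sufficiently late blocks of level $j$. The first step of the preceding proof shows that almost surely there are only finitely many cycles.

If the blocks of the last cycle were bad, the strong law for bounded martingale differences would give $\rho_t\to\infty$, and (9) would end the cycle. So level $j$ errs only finitely often. Now apply (12), noting that $16\eta_{j_0}\le r/2$. □

Put $\delta_1=\delta/32$.

**Proposition 3.** Let the control be local and $|\beta_n-\alpha_0|\le r/2$ for $n\ge N$. Let $\eta>0$, and let $S\subset[N,2N)$ be a union of at most $m$ disjoint intervals, on each of which the oscillation of $\beta$ is at most $\delta_1\eta$. Then for every $\theta\in(0,1)$,

$$E\,\#\{n\in S:|\hat\alpha_n-\beta_n|>\eta\}\le K_\theta\,N\Big(\frac m{N\eta^2}\Big)^\theta.\tag{14}$$

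*Proof.* We may assume $\eta<1$. Choose $j$ with $\eta/32<\eta_j\le\eta/16$. Lemma 4 applies to every level $i\le j$, with $b$ a value of $\beta$ on the interval concerned. A level errs at most $N$ times in $S$, and $\min\{1,x\log(2+1/x)\}\le K_\theta x^\theta$. So the expected number of errors of level $i$ is at most $K_\theta N(mh_i/N)^\theta$. Sum this geometric sequence over $i\le j$ and use (12). □

## 5. Sufficiency of the conditions

Modify $Z^*$ by projecting $\hat\alpha_n$ onto $U$ before inserting it into $\mathbf z_\alpha$, for all $n\ge n_0$. The two controls act alike until the first $n\ge n_0$ with $\hat\alpha_n\notin U$. By Lemma 5, the probability that such an $n$ exists tends to zero as $n_0\to\infty$.

It follows from Lemma 5 that $\hat\alpha_n\to\alpha_0$ almost surely under $Z^*$ as well. It also follows that we need only prove efficiency of the modified control for each fixed $n_0$. That control is local from $n_0$ on, so (14) holds for large $N$. For large $n$ the projection does not increase the distance from $\beta_n$. Summing over dyadic intervals, we see that it suffices to show

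$$E(\Lambda_{2N}-\Lambda_N)=o(\sqrt N).\tag{15}$$

### Case (a)

By (2) and (4), for large $N$ the left side of (15) is at most $K\int_UR_N(a)\,\nu(da)$, where

$$R_N(a)=\sum_{N\le n<2N}|\beta_n-a|\;P\big(|\hat\alpha_n-\beta_n|\ge|\beta_n-a|\big).$$

Take $D>0$ with $|\beta_n-\mu_n|\le D/\sqrt n$ for large $n$, and let $H\ge4D/\delta_1$. For $\eta=2^iH/\sqrt N$, $i=0,1,\dots$, consider

$$S_i=\{n\in[N,2N):2\eta\le|\mu_n-a|<4\eta\}.$$

Here $|\beta_n-\mu_n|\le\delta_1\eta/4$, so $\eta<|\beta_n-a|<5\eta$ on $S_i$.

By monotonicity, $S_i$ splits into at most $2\lceil4/\delta_1\rceil$ intervals on which $\mu$ oscillates by at most $\delta_1\eta/2$. On these, $\beta$ oscillates by at most $\delta_1\eta$. By (14) with $\theta=2/3$, the set $S_i$ contributes to $R_N(a)$ at most

$$K\eta N(N\eta^2)^{-2/3}=K\sqrt N\,(2^iH)^{-1/3}.$$

Summing over $i$ and adding the remaining times, we obtain

$$R_N(a)\le KH^{-1/3}\sqrt N+\sum_{N\le n<2N}|\beta_n-a|\,\chi\{|\beta_n-a|\le3H/\sqrt N\},\tag{16}$$

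with $K$ independent of $a$, $H$ and $N$.

With $H$ fixed, (16) bounds $R_N(a)/\sqrt N$ uniformly in $a$. For $a\ne\alpha_0$ the last sum vanishes for large $N$. Since $H$ may be arbitrarily large, $R_N(a)/\sqrt N\to0$. If $\Theta$ is differentiable at $\alpha_0$, then $\nu(\{\alpha_0\})=0$, and dominated convergence gives (15).

If $\sqrt n\,|\beta_n-\alpha_0|$ tends to $0$ or to $\infty$, the last sum in (16) is $o(\sqrt N)$ for $a=\alpha_0$ too. Then (15) holds whatever the mass $\nu(\{\alpha_0\})$ is. This proves the last assertion of Proposition 2.

### Case (b)

Here $3/2\le s<3$. By (2), $(H_s)$ and the boundedness of $\ell$, the loss at a late time $n$ is at most $K|\hat\alpha_n-\beta_n|^s$.

Given $\eta$, divide $[N,2N)$ from the left into maximal intervals of oscillation at most $\delta_1\eta$. There are at most $1+V_N/(\delta_1\eta)$ of them. Put $\varepsilon=(V_N/N)^{1/3}$ and choose $\theta$ with $\max(2/3,s/3)<\theta<1$. From (14) and the trivial bound $N$,

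$$E\,\#\{n\in[N,2N):|\hat\alpha_n-\beta_n|>\eta\}\le KN\min\{1,(\varepsilon/\eta)^{3\theta}\}+KN(N\eta^2)^{-2/3}.$$

Integrate against $s\eta^{s-1}d\eta$ over $(0,1)$. Since $4/3<s<3\theta$,

$$E(\Lambda_{2N}-\Lambda_N)\le KN^{1-s/3}V_N^{s/3}+KN^{1/3}.$$

As $V_N=o(N^\gamma)$ and $s(1-\gamma)=3/2$, this gives (15). Transients of bounded variation belong to $\mathcal V_0$, so they are covered too.

### Case (c)

Let one control be optimal on $[\alpha_0-3d,\alpha_0+3d]\subset A$. By the selection rule, each $\mathbf z_\alpha$ with $|\alpha-\alpha_0|\le d$ is optimal on $[\alpha_0-d,\alpha_0+d]$. Both $\hat\alpha_n$ and $\beta_n$ tend to $\alpha_0$. So almost surely only finitely many terms of the loss are nonzero.

## 6. Necessity of the conditions

For a set $B\subset A$ of at most four points, put

$$\Delta(B)=\min_{\mathbf z}\sum_{b\in B}\ell(\mathbf z,b).$$

This measures the cost of not knowing which point of $B$ is the true one. Since $\ell$ is uniformly Lipschitz in the parameter, $\Delta(B)\le K\operatorname{diam}B$.

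**Lemma 6.** Let $s$ and the data be as in Proposition 2(b). If $\Delta(B)\le K(\operatorname{diam}B)^s$ for all such $B$ in a neighbourhood of $\alpha_0$, then $(H_s)$ holds.

*Proof.* Let the neighbourhood contain $[\alpha_0-2\varepsilon_0,\alpha_0+2\varepsilon_0]$. Fix $\alpha$ with $|\alpha-\alpha_0|\le\varepsilon_0$, and put $\varepsilon_k=2^{-k}\varepsilon_0$. All bounds below are uniform in $\alpha$.

Let $T_{\mathbf z}$ be the Taylor polynomial of $\Theta(\mathbf z,\cdot)$ at $\alpha$, of degree one if $s\le2$ and of degree two otherwise. Its degree is less than $s$, and the remainder at $b$ is $O(|b-\alpha|^s)$ uniformly in $\mathbf z$.

Put $B_k=\{\alpha,\alpha+\varepsilon_{k+1},\alpha+\varepsilon_{k+2}\}$, and let $\mathbf y_k$ attain $\Delta(B_k\cup\{\alpha+\varepsilon_k\})$. Suppose that a control $\mathbf y$ satisfies $\ell(\mathbf y,\cdot)=O(\varepsilon_k^s)$ on $B_k$. Then $T_{\mathbf y}-T_{\mathbf y_k}=O(\varepsilon_k^s)$ on $B_k$, and by Lagrange interpolation

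$$\text{the coefficient of }(b-\alpha)^m\text{ in }T_{\mathbf y}-T_{\mathbf y_k}\text{ is }O(\varepsilon_k^{s-m}).\tag{17}$$

This applies to $\mathbf y=\mathbf y_{k+1}$. Let $\mathbf z$ be an accumulation point of the $\mathbf y_k$. Taylor coefficients are continuous in the control, so summing a geometric series shows that (17) also holds for $\mathbf y=\mathbf z$.

Now let $\varepsilon_{k+1}<|b-\alpha|\le\varepsilon_k$, and let $\mathbf y$ attain $\Delta(B_k\cup\{b\})$. Using (17) for $\mathbf y$ and for $\mathbf z$, we get

$$\ell(\mathbf z,b)=\ell(\mathbf y,b)+\Theta(\mathbf y,b)-\Theta(\mathbf z,b)\le K|b-\alpha|^s.$$

In particular, $\mathbf z$ is optimal at $\alpha$.

It remains to pass from $\mathbf z$ to $\mathbf z_\alpha$. The function $f=\Theta(\mathbf z_\alpha,\cdot)-\Theta(\mathbf z,\cdot)$ vanishes at $\alpha$ and satisfies $f(b)\le\ell(\mathbf z,b)\le K|b-\alpha|^s$. Hence $f'(\alpha)=0$. If $s>2$, then also $f''(\alpha)\le0$, and equality holds by the selection rule. Thus $T_{\mathbf z_\alpha}=T_{\mathbf z}$, and $(H_s)$ follows. □

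Fix an arbitrary control. Whenever a condition of Proposition 2 fails, we shall construct one nonrandom transient of the class for which this control is not efficient. Two observations are needed.

First, for a time interval $J$ of length $h\ge h_*$ and for $b\in B$, define the event

$$\Gamma_J^b=\Big\{\sum_{n\in J}\varphi(X_n,Z_n,b)\ge\lambda h\Delta(B)/4\Big\}.$$

If every state is visited at least $\lambda h$ times in $J$, then by (2)

$$\sum_{b\in B}\sum_{n\in J}\varphi(X_n,Z_n,b)\ge\lambda h\sum_i\min_z\sum_{b\in B}\varphi(i,z,b)\ge\lambda h\Delta(B).$$

So Lemma 1 gives, under every parameter sequence,

$$\sum_{b\in B}P(\Gamma_J^b\mid\mathcal F_{\min J})\ge9/10.\tag{18}$$

Second, let $P$ and $\tilde P$ correspond to sequences $\beta$ and $\tilde\beta$ which differ at finitely many times, and put $W=\sum_n(\beta_n-\tilde\beta_n)^2$. For a single transition, $\sum_kp_k^2/\tilde p_k=1+\sum_k(p_k-\tilde p_k)^2/\tilde p_k$. Successive conditioning and the Schwarz inequality yield

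$$\tilde E\,(dP/d\tilde P)^2\le e^{KW},\qquad\tilde P(\Gamma)\ge e^{-KW}P(\Gamma)^2\tag{19}$$

for every event $\Gamma$. The same holds for conditional laws given the past.

### Case (a)

Suppose that $\Theta'_+(\alpha_0)>\Theta'_-(\alpha_0)$. Put $\varepsilon_N=N^{-1/2}$ and $B=\{\alpha_0-\varepsilon_N,\alpha_0+\varepsilon_N\}$. For large $N$,

$$\Delta(B)\ge\Theta(\alpha_0+\varepsilon_N)+\Theta(\alpha_0-\varepsilon_N)-2\Theta(\alpha_0)-K\varepsilon_N^2\ge\varepsilon_N/K.$$

Let $P_0$ be the law on $\sigma(\bigcup_n\mathcal F_n)$ under the constant parameter $\alpha_0$. By (18), for one of the two signs, say plus, the events $\Gamma_N=\Gamma_{[N,2N)}^{\alpha_0+\varepsilon_N}$ have $P_0(\Gamma_N)\ge2/5$ for infinitely many $N$. Along an infinite set $\mathcal N$ of these $N$, the indicators of $\Gamma_N$ converge weakly in $L^2(P_0)$ to some $g$ with $E_0g\ge2/5$.

Put $N_0=0$. We shall choose $N_j\in\mathcal N$ with $N_j>2N_{j-1}$ and define the monotone transient

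$$\beta_n=\alpha_0+\varepsilon_{N_j},\qquad2N_{j-1}\le n<2N_j.$$

The choice must prevent the controller from profiting by the earlier steps of this sequence. Let $P_j$ be the law when the parameter follows $\beta$ before time $2N_j$ and equals $\alpha_0$ from then on. Put $D_j=dP_j/dP_0$. We maintain the inequality $E_0D_jg>1/3$, which holds for $j=0$.

Given $N_1,\dots,N_j$, let $D^{(N)}$ be the density $D_{j+1}$ resulting from the choice $N_{j+1}=N$. The new step adds at most $2N\varepsilon_N^2=2$ to the sum of squares in (19). So the $D^{(N)}$ are bounded in $L^2(P_0)$.

Since $\varepsilon_N\to0$, we have $E_0D^{(N)}f\to E_0D_jf$ for every bounded $f$ measurable with respect to some $\mathcal F_n$. Such $f$ are dense in $L^2(P_0)$. Hence, as $N\to\infty$ in $\mathcal N$,

$$E_0D^{(N)}g\to E_0D_jg,\qquad P_j(\Gamma_N)\to E_0D_jg.$$

Choose $N_{j+1}$ so large that both quantities exceed $1/3$. This continues the induction, and (19) gives $P_{j+1}(\Gamma_{N_{j+1}})\ge e^{-2K}/9$.

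The event $\Gamma_{N_j}$ is determined before time $2N_j$, so it has the same probability under $\beta$ as under $P_j$. On this event, $\Lambda_{2N_j}\ge\sqrt{N_j}/K$. The control is therefore not efficient for $\beta$.

### Case (b)

Suppose that $(H_s)$ fails. By Lemma 6 there are sets $B_j$ shrinking to $\alpha_0$, with diameters $\varepsilon_j>0$, such that $\Delta(B_j)/\varepsilon_j^s\to\infty$.

At stage $j$ put $h=\lceil\varepsilon_j^{-2}\rceil$, and let $N_j$ be the least multiple of $h$ not smaller than $\Delta(B_j)^{-2}$. Since $\Delta(B_j)\le K\varepsilon_j$, we have $N_j\le K\Delta(B_j)^{-2}=o(\varepsilon_j^{-2s})$. As $2s(1-\gamma)=3$, it follows that $N_j\varepsilon_j^3=o(N_j^\gamma)$. Passing to a subsequence, assume $h\ge h_*$ and $N_{j+1}>8N_j$.

Divide $[N_j,2N_j)$ into blocks of length $h$, and give $\beta$ a constant value from $B_j$ on each block. At all other times put $\beta_n=\alpha_0$. The variation caused by stage $j$ is at most

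$$N_j\varepsilon_j^3+2\max_{b\in B_j}|b-\alpha_0|=o(N_j^\gamma).$$

So $\beta\in\mathcal V_\gamma$, whatever values are chosen. For $\gamma=0$, a further subsequence makes these bounds summable, and then $\beta$ has bounded variation.

Suppose that the earlier stages are fixed. Draw the values of stage $j$ independently and uniformly from $B_j$. Call a block $J$ *costly* if $\Gamma_J^b$ occurs for its own value $b$. Given the past, let $Q_b$ be the law of the transitions in $J$ under the value $b$.

Fix $\bar b\in B_j$. By (18), some $b\in B_j$ has $Q_{\bar b}(\Gamma_J^b)\ge9/40$. Since $h\varepsilon_j^2\le2$, (19) gives $Q_b(\Gamma_J^b)\ge1/K$. Thus each block is costly with probability at least some $q>0$ independent of $j$.

For some fixed choice of the values, the expected proportion of costly blocks is therefore at least $q$. Make this choice. With probability at least $q/2$ the proportion is at least $q/2$, and then

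$$\Lambda_{2N_j}\ge q\lambda N_j\Delta(B_j)/8\ge q\lambda\sqrt{N_j}/8.$$

Later stages do not change this probability. The control is not efficient for $\beta$.

### Case (c)

Suppose that the unique optimal control at $\alpha_0$ fails to be optimal at points $b_j\to\alpha_0$. Then $B_j=\{\alpha_0,b_j\}$ has $\Delta(B_j)>0$.

We proceed in stages as before. At stage $j$ choose an integer $h\ge\max(h_*,1/\Delta(B_j))$, and then a large multiple $N_j>8N_{j-1}$ of $h$. Independently give each block of length $h$ in $[N_j,2N_j)$ the value $b_j$ with probability $q=h/\sqrt{N_j}$, and the value $\alpha_0$ otherwise.

On a block we have $Q_{\alpha_0}\ge p_*^hQ_{b_j}$. For $N_j$ large, $(1-q)p_*^h\ge q$. By (18), the conditional probability that a block $J$ is costly is then

$$(1-q)Q_{\alpha_0}(\Gamma_J^{\alpha_0})+qQ_{b_j}(\Gamma_J^{b_j})\ge q\big(Q_{b_j}(\Gamma_J^{\alpha_0})+Q_{b_j}(\Gamma_J^{b_j})\big)\ge\tfrac9{10}\,q.$$

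There are $\sqrt{N_j}/q$ blocks. For $N_j$ large, comparison with binomial variables shows that with probability at least $1/2$ the following both happen: at most $2\sqrt{N_j}$ blocks receive $b_j$, and at least $\sqrt{N_j}/2$ blocks are costly.

So we can fix values with the first property for which the second has probability at least $1/2$. The variation caused by the stage is at most $4\sqrt{N_j}\,|b_j-\alpha_0|=o(\sqrt{N_j})$, and hence $\beta$ is a transient. On the other hand,

$$P\big(\Lambda_{2N_j}\ge\lambda\sqrt{N_j}/8\big)\ge1/2\quad\text{for every }j.$$

The control is not efficient for $\beta$. This completes the proof of Proposition 2. □
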